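# HOW MANY SUBGROUPS CAN ONE FILE OF PLAUSIBLE VALUES SERVE?

Claude

*Autonomous unpublished manuscript*

We determine how accurately one file of plausible values can reproduce $p$ overlapping subgroups of a random sample of $N$ persons, when the test is fixed and its item response model is known. We consider the functions of ability that have an unbiased score, and assume of the population only that the ability distributions given the covariates share a common component with a positive density. With $m=\min(N,p)$, we construct plausible values that match the unbiased estimates of all subgroup totals to order $\sqrt{m\ln(ep/m)}$, without a correct conditioning model. In a multiple-imputation version with a growing number of imputations, Rubin's rules are asymptotically valid for the mean of every listed subgroup whose size is large relative to $p$. Under a condition met by Rasch and two-parameter logistic tests with at least two items, and for $2\le p\le 2^N$, no method has a bias of smaller order on the worst list of subgroups. Bias can then be made negligible relative to $\sqrt N$ for all lists if and only if $p=o(N)$.

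Key words: plausible values, conditioning model, multiple imputation, calibration, discrepancy theory.

## 1. Introduction

A large-scale assessment records, for each of $N$ persons, covariates $Z$ and a vector $\mathbf X$ of responses to $n$ items. An *item response theory* (IRT) model $P(\mathbf x\mid\theta)$ links the finitely many response patterns to an ability $\Theta$, so that

$$P(\mathbf X=\mathbf x\mid Z=z)=\int_{\mathbb R}P(\mathbf x\mid\theta)\,f(\mathrm d\theta\mid z).$$

We take the persons to be independent and identically distributed, the responses to be independent of the covariates given ability, and the IRT model to be known. The population model $f$ is unknown. The agency chooses a prior $g(\theta\mid z)$, called the conditioning model, and releases posterior draws $\tilde\Theta_j$ known as *plausible values* (PVs; Mislevy, 1991). Secondary analysts then use the same file to study a great many subgroups.

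There are three ways to protect these analyses. The first is to lengthen the test. Marsman, Maris, Bechger, and Glas (2016) proved that the distribution of the PVs converges to the true one as $n\to\infty$, even under a wrong prior. The second is to get the conditioning model right, which is the premise of the usual justification of PVs (Meng, 1994; Schofield, Junker, Taylor, & Black, 2015; Jewsbury, Jia, & Gonzalez, 2024). Marsman et al. noted that both have limits, since tests must be short and only so many parameters can be estimated. This leaves open how much a single file can deliver for the test that was actually given.

We answer this question by the third way, which is to make the file agree with estimates that need no population model. Call a function $h$ *estimable* if $h(\theta)=\mathbb E(U(\mathbf X)\mid\theta)$ for some score $U$. Examples are the expected score on any set of items and the probability of passing a cut score. The estimable functions form a finite-dimensional space $\mathcal H$. Fix scores $\mathbf U=(U_1,\dots,U_K)$ with values in $[0,1]$ whose expectations $\mathbf h=(h_1,\dots,h_K)$, together with the constant 1, form a basis of $\mathcal H$. Other functions of ability are treated in Section 5.1.

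The analyses to be served are given by a *list* of functions $a_1,\dots,a_p$ of the covariates, with values in $[-1,1]$. These may be indicators of overlapping subgroups, or regressors. Let $\mathbf A$ be the $p\times N$ matrix with entries $A_{lj}=a_l(Z_j)$. For vectors $\mathbf y_1,\dots,\mathbf y_N$, write

$$\|(\mathbf y_j)\|_{\mathbf A}=\max_{l}\Big\|\sum_jA_{lj}\mathbf y_j\Big\|_\infty .$$

**Definition.** A *release rule* computes $\tilde\Theta_1,\dots,\tilde\Theta_N$ from all responses and covariates, possibly at random. Its *distortion* and its *bias* are

$$D=\big\|\big(\mathbf h(\tilde\Theta_j)-\mathbf U(\mathbf X_j)\big)\big\|_{\mathbf A},\qquad \operatorname{Bias}=\max_{l,k}\Big|\mathbb E\sum_ja_l(Z_j)\{h_k(\tilde\Theta_j)-h_k(\Theta_j)\}\Big|.$$

Because the scores are unbiased, $\operatorname{Bias}\le\mathbb ED$. Both quantities should be compared with $\sqrt N$, the order of the standard error of a large subgroup's total. We use the following conditions.

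**(A1)** Each $P(\mathbf x\mid\cdot)$ is positive, continuous and of bounded variation on $\mathbb R$.

**(A2)** For a fixed $\varepsilon\in(0,\tfrac12]$ and a fixed distribution $\nu$ with a positive density, $f(\cdot\mid z)\ge\varepsilon\nu$ for all $z$.

**(A3)** Some non-constant estimable function attains its minimum on $\mathbb R$.

The usual logistic and normal ogive models satisfy (A1). Condition (A2) prevents the covariates from pinning down ability, but otherwise allows any dependence on them. Condition (A3) is needed only for the lower bound. It holds for Rasch and two-parameter logistic tests with $n\ge2$, where the probability of a mixed pattern vanishes at both ends of the scale and so attains its maximum.

Our main result is that the best attainable worst-case bias has the exact order

$$\rho=\rho(N,p)=\begin{cases}\sqrt p,&p\le N,\\ \sqrt{N\ln(ep/N)},&p>N,\end{cases}$$

under these conditions and for $2\le p\le2^N$. For $p\le N$, this order does not depend on the sample size.

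*Example 1.* Take two Rasch items of difficulty zero, and let $t=e^\theta/(1+e^\theta)$. The functions $t$ and $t^2$ are estimable, with scores $(X_1+X_2)/2$ and $X_1X_2$. To match these scores, a person with one correct answer would need $t=\frac12$ and $t^2=0$. No imputation can do this, even on average. The mismatch must be passed on to other persons, and it must cancel in every subgroup at once. Suppose that the list consists of the $2d(d-1)$ cells of all two-way tables of $d$ binary questions. Under (A2), our PVs match both totals in every cell to order $d$, however large $N$ is.

Imputing under calibration constraints is an established idea in survey sampling (Beaumont, 2005; Chauvet, Deville, & Haziza, 2011). Accuracy on many overlapping groups is the aim of multicalibration (Hébert-Johnson, Kim, Reingold, & Rothblum, 2018). The difficulty here is that exact constraints may have no solution. A union bound shows that the true abilities satisfy them to order $\sqrt{N\ln(2p)}$, but that tolerance is never small relative to the standard error. The rate $\rho$ is the one in Spencer's (1985) theorem on discrepancy, a theory that has also been applied to private data release (Nikolov, Talwar, & Zhang, 2013). In Spencer's theorem the signs are ours to choose. Measurement errors are given to us, and we need a counterpart of the theorem for that situation.

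Section 2 proves this counterpart, and Section 3 uses it to construct the PVs. Section 4 establishes the validity of Rubin's rules and the matching lower bound. We then turn to the implications for survey practice.

## 2. Small Corrections Can Absorb Measurement Error

In this section, $\mathbf A$ is any $p\times N$ matrix with entries in $[-1,1]$, $\mathbf G$ is a standard normal vector in $\mathbb R^N$, and all constants are absolute. For $0<\delta\le1$, let

$$\Omega_\delta=\{\mathbf x\in\mathbb R^N:\ \|\mathbf A(\mathbf x-\mathbf r)\|_\infty<\rho/\delta^2\text{ for some }\mathbf r\text{ with }\|\mathbf r\|_\infty<\delta\}.$$

This set is open, convex and symmetric. We show that it is large by following a barrier function along a Brownian path. Related potentials were used to construct signs by Bansal, Laddha, and Vempala (2022) and by Pesenti and Vladu (2023).

**Lemma 1.** *There is a constant $t_0\in(0,1]$ such that $P(\sqrt{t_0}\,\mathbf G\in\Omega_\delta)\ge\frac23$ for all $\mathbf A$ and $\delta$.*

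*Proof.* Put $m=\min(N,p)$ and $\ell=\ln(ep/m)\ge1$, so that $\rho^2=m\ell$. For $|u|<L$, define

$$\psi_L(u)=\{\sinh(L-u)\}^{-4}+\{\sinh(L+u)\}^{-4},$$

and set $\psi_L=\infty$ elsewhere. This function is even, and differentiation gives

$$0<\psi_L''\le16\psi_L+20\psi_L^{3/2}.\tag{1}$$

Also, $1<\psi_1(0)<1.05$. Let $\phi=\psi_1-\psi_1(0)\ge0$ and $\kappa=\delta^2\sqrt{\ell/m}$, and define

$$J(\mathbf x,\mathbf r)=\delta^2\sum_j\phi(r_j/\delta)+\sum_l\psi_\ell\big(\kappa[\mathbf A(\mathbf x-\mathbf r)]_l\big),\qquad F(\mathbf x)=\min_{\mathbf r}J(\mathbf x,\mathbf r).$$

Since $\ell/\kappa=\rho/\delta^2$, the function $F$ is finite exactly on $\Omega_\delta$. There the minimizer is interior and the Hessian of $J$ in $\mathbf r$ is positive definite, so $F$ is smooth by the implicit function theorem. The sublevel sets of $F$ are closed, because those of $J$ are closed and $\mathbf r$ is bounded. We claim that

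$$\operatorname{tr}\nabla^2F\le C_1\ell F\quad\text{wherever }F\le9m.\tag{2}$$

Fix such an $\mathbf x$ and its minimizer $\mathbf r$. Let $\alpha_j$ and $d_j$ be the values of $\phi$ and $\phi''$ at $r_j/\delta$. Let $\beta_l$ and $e_l$ be the values of $\psi_\ell$ and $\psi_\ell''$ at $\kappa[\mathbf A(\mathbf x-\mathbf r)]_l$. Then

$$\sum_j\alpha_j\le F/\delta^2,\qquad\sum_l\beta_l\le F.$$

Write $\boldsymbol\Phi=\operatorname{diag}(d_j)$ and $\mathbf M=\kappa\operatorname{diag}(\sqrt{e_l})\mathbf A$. For any $N\times N$ matrix $\boldsymbol\Gamma$ we have $F(\mathbf x+\mathbf u)\le J(\mathbf x+\mathbf u,\mathbf r+\boldsymbol\Gamma\mathbf u)$, with equality at $\mathbf u=\mathbf 0$. Comparing Hessians gives, in Frobenius norms,

$$\operatorname{tr}\nabla^2F\le\|\boldsymbol\Phi^{1/2}\boldsymbol\Gamma\|_{\mathrm F}^2+\|\mathbf M(\mathbf I-\boldsymbol\Gamma)\|_{\mathrm F}^2.\tag{3}$$

Take $\boldsymbol\Gamma$ block diagonal, with blocks $\{j:\alpha_j<1\}$ and $\{j:\alpha_j\ge1\}$. The right side of (3) is then a sum over the two blocks, and we restrict all matrices to each block in turn.

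On the first block, $d_j\le C$ by (1). Let $\boldsymbol\Gamma$ project orthogonally onto the span of the rows of $\mathbf A$ with $\beta_l\ge1$. There are at most $F$ such rows, so the first term of (3) is at most $CF$. These rows contribute nothing to the second term. Rows with $\beta_l<1$ exist only if $\ell>1$, in which case $m=N$. They have $e_l\le36\beta_l$, and contribute at most $36\kappa^2NF\le36\ell F$.

On the second block, $d_j\le C\alpha_j^{3/2}$. Put $\mathbf Q=\mathbf M^{\top}\mathbf M$ and $\boldsymbol\Gamma=(\boldsymbol\Phi+\mathbf Q)^{-1}\mathbf Q$. Since $\boldsymbol\Phi\boldsymbol\Gamma=\mathbf Q(\mathbf I-\boldsymbol\Gamma)$, the contribution to (3) is

$$\operatorname{tr}(\boldsymbol\Phi\boldsymbol\Gamma)=\operatorname{tr}\big[\{\boldsymbol\Phi^{1/2}(\boldsymbol\Phi+\mathbf Q)^{-1}\mathbf M^{\top}\}\,\mathbf M\boldsymbol\Phi^{1/2}\big].$$

The matrix in braces is the product of the contractions $\boldsymbol\Phi^{1/2}(\boldsymbol\Phi+\mathbf Q)^{-1/2}$ and $(\boldsymbol\Phi+\mathbf Q)^{-1/2}\mathbf M^{\top}$. The trace is therefore at most the nuclear norm of $\mathbf M\boldsymbol\Phi^{1/2}$, whose entries are $\kappa\sqrt{e_ld_j}A_{lj}$. By (1) and $\alpha_j\ge1$,

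$$e_ld_j\le C\beta_l^2\alpha_j\ \text{ if }\beta_l\ge\alpha_j,\qquad e_ld_j\le C\beta_l\alpha_j^2\ \text{ if }\beta_l<\alpha_j.$$

Split the matrix into two accordingly. Bound the nuclear norm of the first part by the sum of its row lengths, and that of the second by the sum of its column lengths. The total is at most

$$C\kappa\Big\{\sum_l\beta_l\Big(\sum_j\alpha_j\Big)^{1/2}+\sum_j\alpha_j\Big(\sum_l\beta_l\Big)^{1/2}\Big\}\le\frac{2C\kappa F^{3/2}}{\delta^2}\le6C\sqrt\ell\,F.$$

This proves (2), and we may take $C_1\ge2$.

Let $\mathbf W_t$ be a standard Brownian motion in $\mathbb R^N$, and let $T$ be the first time at which $F(\mathbf W_t)\ge9m$. Because $\sinh\ell\ge e^{\ell-1}\sinh1$ and $p=me^{\ell-1}$,

$$e^\ell F(\mathbf 0)=e^\ell p\,\psi_\ell(0)\le1.05\,m\,e^{\ell-3(\ell-1)}<3m.$$

Up to time $T$, the path stays in the closed set $\{F\le9m\}\subset\Omega_\delta$. By (2) and Itô's formula, $e^{-C_1\ell t/2}F(\mathbf W_t)$, stopped at $T$, is a bounded supermartingale. With $t_0=2/C_1$, we obtain $9m\,P(T\le t_0)\le e^\ell F(\mathbf 0)<3m$. Hence $\mathbf W_{t_0}\in\Omega_\delta$ with probability at least $\frac23$. □

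**Theorem 1.** (Absorption Theorem) *Let $\xi_1,\dots,\xi_N$ be independent, with mean zero and values in $[-1,1]$. For $0<\delta\le1$, put $\omega(\mathbf x)=\min_{\|\mathbf r\|_\infty\le\delta}\|\mathbf A(\mathbf x-\mathbf r)\|_\infty$. Then*

$$\mathbb E\,\omega(\boldsymbol\xi)^2\le C\rho^2/\delta^4.$$

*Proof.* Let $u\ge1$ and $s=2u/\sqrt{t_0}$. By Lemma 1 and Borell's inequality (see the Appendix), $2\mathbf G\in s\,\Omega_{\delta/s}$ except with probability $2^{-u/2}$. Membership of this set implies $\omega(2\mathbf G)\le s^3\rho/\delta^2$. Integrating over $u$ gives $\mathbb E\,\omega(2\mathbf G)^2\le C\rho^2/\delta^4$.

Every convex function $\varphi$ on $\mathbb R$ satisfies

$$\mathbb E\varphi(\xi_j)\le\tfrac12\{\varphi(1)+\varphi(-1)\}\le\mathbb E\varphi(2G_j).$$

The second inequality follows from Jensen's inequality given the sign of $G_j$, since $\mathbb E|2G_j|\ge1$. The function $\omega^2$ is convex, so we may replace $\xi_j$ by $2G_j$ one coordinate at a time. □

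## 3. Calibrated Plausible Values

From here on, constants may depend on the IRT model, the chosen basis and scores, $\nu$ and $\varepsilon$. They never depend on $N$, the list, the population or the prior. We write $\pi\mathbf h=\int\mathbf h\,\mathrm d\pi$. As $\pi$ ranges over all distributions, $\pi\mathbf h$ ranges over the convex hull $\mathcal K$ of $\mathbf h(\mathbb R)$.

The construction takes three lemmas. They use only that the $h_k$ are continuous and of bounded variation, and that $1,h_1,\dots,h_K$ are linearly independent. The first says that noisy targets can nearly be met by probability distributions.

**Lemma 2.** *Let $f_j\ge\varepsilon\nu$ be distributions, and let $\mathbf T_j=f_j\mathbf h+\boldsymbol\xi_j$, where the $\boldsymbol\xi_j$ are independent, centered, and satisfy $\|\boldsymbol\xi_j\|_\infty\le1$. For a fixed matrix $\mathbf A$, there are random distributions $\pi_j\ge\varepsilon\nu/2$ with $\mathbb E\|(\pi_j\mathbf h-\mathbf T_j)\|_{\mathbf A}^2\le C\rho^2$.*

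*Proof.* The covariance matrix $\boldsymbol\Sigma$ of $\mathbf h$ under $\nu$ is nonsingular. Since $\mathbf h$ is bounded, there is a constant $\delta\in(0,1]$ such that $|\mathbf r^{\top}\boldsymbol\Sigma^{-1}(\mathbf h-\nu\mathbf h)|\le\varepsilon/2$ whenever $\|\mathbf r\|_\infty\le\delta$. For vectors $\mathbf r_j$ of this size,

$$\pi_j=f_j+\{\mathbf r_j^{\top}\boldsymbol\Sigma^{-1}(\mathbf h-\nu\mathbf h)\}\,\nu$$

is a probability distribution with $\pi_j\ge\varepsilon\nu/2$ and $\pi_j\mathbf h-\mathbf T_j=\mathbf r_j-\boldsymbol\xi_j$. Choose the $\mathbf r_j$ by applying Theorem 1 to each of the $K$ coordinates. □

These distributions involve the unknown $f_j$, so the agency cannot use them. Their role is to bound the observable quantity

$$\tau=\inf_{\mathbf y_1,\dots,\mathbf y_N\in\mathcal K}\|(\mathbf y_j-\mathbf T_j)\|_{\mathbf A}.$$

The agency starts from any positive prior density $g(\theta\mid z)$, with posteriors $g_j(\theta)=g(\theta\mid\mathbf X_j,Z_j)$. It enlarges this prior to the conditioning model

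$$g_{\mathbf b}(\theta\mid z)\propto g(\theta\mid z)\exp\Big\{\sum_la_l(z)\,\mathbf b_l^{\top}\mathbf h(\theta)\Big\}.$$

With $\mathbf v_j=\sum_lA_{lj}\mathbf b_l$, the coefficients are chosen to minimize the convex function

$$\sum_j\ln\int e^{\mathbf v_j^{\top}(\mathbf h(\theta)-\mathbf T_j)}g_j(\theta)\,\mathrm d\theta+(\tau+1)\|\mathbf b\|_1.\tag{4}$$

The link between such a penalty and relaxed moment constraints is familiar from maximum entropy estimation (Dudík, Phillips, & Schapire, 2007).

**Lemma 3.** *For any targets $\mathbf T_j$, the function (4) has a minimizer. The posteriors $\hat g_j$ under the fitted conditioning model satisfy $\|(\hat g_j\mathbf h-\mathbf T_j)\|_{\mathbf A}\le\tau+1$.*

*Proof.* The set $\mathcal K$ has nonempty interior, so we can choose interior points $\mathbf y_j$ with $\|(\mathbf y_j-\mathbf T_j)\|_{\mathbf A}\le\tau+\frac12$. Each $\mathbf y_j$ is interior to the convex hull of finitely many values of $\mathbf h$. As $\mathbf h$ is continuous and $g_j$ is positive, the $g_j$-probability of $\{\mathbf v^{\top}(\mathbf h-\mathbf y_j)\ge0\}$ is bounded away from zero uniformly in $\mathbf v$. Thus $\ln\int e^{\mathbf v^{\top}(\mathbf h-\mathbf y_j)}g_j$ is bounded below. Up to an additive term free of $\mathbf b$, the function (4) is then at least

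$$\sum_j\mathbf v_j^{\top}(\mathbf y_j-\mathbf T_j)+(\tau+1)\|\mathbf b\|_1\ge\tfrac12\|\mathbf b\|_1,$$

so a minimizer exists. At the minimizer, the gradient of the smooth part with respect to $\mathbf b_l$ is $\sum_jA_{lj}(\hat g_j\mathbf h-\mathbf T_j)$, and optimality bounds its entries by $\tau+1$. □

Independent draws from these posteriors could add an error of order $\sqrt N$. We therefore couple the draws, using a version of the halving argument of Lovász, Spencer, and Vesztergombi (1986).

**Lemma 4.** *For any distributions $\hat g_1,\dots,\hat g_N$, there are random variables $\tilde\Theta_j\sim\hat g_j$ such that $\|(\mathbf h(\tilde\Theta_j)-\hat g_j\mathbf h)\|_{\mathbf A}\le C\rho$ with probability one.*

*Proof.* Let $V$ bound the total variation of each $h_k$, and let $\mathbf H_j$ be $\mathbf h$ composed with the quantile function of $\hat g_j$. Take an integer $L$ with $2^L\ge N$, and draw $w$ uniformly from $(0,2^{-L})$. Give each person the grid $\{w+i2^{-L}:0\le i<2^L\}$. In each coordinate, the average of $\mathbf H_j$ over the grid is within $V2^{-L}\le V/N$ of $\hat g_j\mathbf h$.

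Now halve the grids $L$ times. When a grid has $2^i$ points, keeping either its odd-numbered or its even-numbered points changes the average by $\pm\mathbf w_j$, where $\|\mathbf w_j\|_\infty\le V2^{-i}$. Apply Spencer's theorem (see the Appendix) to the $pK\times N$ matrix with entries $A_{lj}w_{jk}$. It gives signs $\chi_j$ with

$$\|(\chi_j\mathbf w_j)\|_{\mathbf A}\le CV2^{-i}\rho(N,pK)\le CV2^{-i}\sqrt K\rho,$$

where the last step uses the concavity of $\rho^2$ in $p$. Toss one fair coin to choose between these signs and their negatives, and halve the grids accordingly. The errors sum over $i$ to at most $C\rho$.

For each person, every choice is fair given the past. The surviving point is therefore uniform on $(0,1)$, and we let $\tilde\Theta_j$ be the corresponding quantile. □

We call the result of Lemmas 3 and 4 with targets $\mathbf T_j=\mathbf U(\mathbf X_j)$ *calibrated PVs*. Each is an exact draw from that person's posterior under the fitted conditioning model. The construction uses neither $\varepsilon$ nor $\nu$.

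**Theorem 2.** (Calibration Theorem) *Under (A1) and (A2), for every $N$, every list and every positive prior density $g$, calibrated PVs satisfy*

$$\mathbb E(D^2\mid Z_1,\dots,Z_N)\le C\rho^2.$$

*Proof.* Given the covariates, Lemma 2 applies with $f_j=f(\cdot\mid Z_j)$ and shows that the mean square of $\tau$ is at most $C\rho^2$. Lemmas 3 and 4 give $D\le\tau+1+C\rho$. □

## 4. Valid Inference and Its Limit

Analysts obtain standard errors from $M$ files by the rules of Rubin (1987). Let $S$ be a subgroup with $N_S$ sampled members. In file $i$, let $\hat Q_i$ be the mean of $h(\tilde\Theta_j)$ over $S$, and let $W_i$ be the sample variance of these values divided by $N_S$. Let $\bar Q$ and $\bar W$ be the averages over files, and let $B$ be the sample variance of the $\hat Q_i$. The reported variance is $\bar W+(1+1/M)B$.

For this variance to be right, the files must differ by the right amount. Extend $\mathbf h$ to a vector $\mathbf h^+$ that, with the constant 1, is a basis for the span of all products of two estimable functions. The following procedure takes $\varepsilon$ and $\nu$ as inputs.

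1. Choose distributions $\pi_j\ge\varepsilon\nu/2$ that bring $\|(\pi_j\mathbf h-\mathbf U(\mathbf X_j))\|_{\mathbf A}$ within 1 of its infimum over such distributions.
2. Independently for each person, draw $\theta_j^*\sim\pi_j$ and $\mathbf X_j^*\sim P(\cdot\mid\theta_j^*)$. Form $\mathbf T_j$ by adding $\mathbf U(\mathbf X_j^*)-\mathbf h(\theta_j^*)$ to the first $K$ coordinates of $\pi_j\mathbf h^+$.
3. Produce a file by Lemmas 3 and 4, with these targets and with $\mathbf h^+$ in place of $\mathbf h$.

Steps 2 and 3 are repeated independently $M$ times.

**Theorem 3.** (Coverage Theorem) *Assume (A1) and (A2), and fix a non-constant $h\in\mathcal H$. The population, the list and a listed subgroup $S$ may all change with $N$. If $M\to\infty$ and $N\,P(Z\in S)/p\to\infty$, then the files just described satisfy*

$$\frac{\bar Q-\mathbb E(h(\Theta)\mid Z\in S)}{\sqrt{\bar W+(1+1/M)B}}\xrightarrow{\mathcal L}\mathcal N(0,1).$$

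*Proof.* Write $h=c_0+\mathbf c^{\top}\mathbf h$ and $U=c_0+\mathbf c^{\top}\mathbf U$. Let $Q$ and $\sigma^2$ be the mean and variance of $U(\mathbf X)$ given $Z\in S$. Then $Q$ is the estimand, and $\sigma^2\ge\varepsilon\operatorname{Var}_\nu h>0$. Eventually $\rho^2=p$, so $\rho^2/N_S\to0$ in probability. For a function $u$, write $\langle u\rangle=N_S^{-1}\sum_{j\in S}\pi_ju$.

If $u$ is estimable, Step 1 and Lemma 2 show that $\langle u\rangle$ is within $O_P(\rho/N_S)$ of the subgroup average of a bounded unbiased score for $u$. Apply this to $h$ and to the estimable function $v(\theta)=\mathbb E(U^2\mid\theta)$. Lindeberg's theorem and the law of large numbers give

$$\sqrt{N_S}\,(\langle h\rangle-Q)/\sigma\xrightarrow{\mathcal L}\mathcal N(0,1),\qquad\langle v\rangle-\langle h\rangle^2=\sigma^2+o_P(1).\tag{5}$$

Now condition on the data. The targets in Step 2 satisfy Lemma 2 with $\mathbf h^+$, $\pi_j$ and $\varepsilon/2$ in place of $\mathbf h$, $f_j$ and $\varepsilon$. By Lemmas 3 and 4, the subgroup means of $h$ and $h^2$ in file $i$ are therefore

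$$\langle h\rangle+\zeta_i+R_i/N_S\qquad\text{and}\qquad\langle h^2\rangle+\zeta_i'+R_i'/N_S.$$

Here $R_i$ and $R_i'$ have conditional mean squares $O(\rho^2)$. Each of $\zeta_i$ and $\zeta_i'$ is an average of $N_S$ independent, bounded, centered variables. The variables $\sqrt{N_S}\,\zeta_i$ are independent over files, with variance $\langle v\rangle-\langle h^2\rangle$ and bounded fourth moments. As $M\to\infty$, Chebyshev's and Markov's inequalities yield

$$\begin{aligned}\sqrt{N_S}\,(\bar Q-\langle h\rangle)&=o_P(1),\\ N_SB&=\langle v\rangle-\langle h^2\rangle+o_P(1),\\ N_S\bar W&=\langle h^2\rangle-\langle h\rangle^2+o_P(1).\end{aligned}$$

The term $\langle h^2\rangle$, whose population value need not be identified, cancels when the last two lines are added. The result follows from (5). □

We next show that the order $\rho$ cannot be improved, whether or not the released values are posterior draws.

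**Theorem 4.** (Bias Theorem) *Assume (A1) and (A3), and let $2\le p\le2^N$. There are a covariate distribution and a list of at most $p$ subgroups, each containing at least half of the population, such that every release rule has $\operatorname{Bias}\ge c\rho$ for some $f$ satisfying (A2). Here $c>0$ is a constant.*

*Proof.* By (A3), there is a non-constant $h^*\in\mathcal H$ with $0\le h^*\le1$ and $h^*(\theta_0)=0$ for some $\theta_0$. Put $\mu=\nu h^*>0$. Let $f_t$ be the mixture of $\nu$, with weight $t$, and the point mass at $\theta_0$. Then $f_th^*=t\mu$, and $f_t\ge\varepsilon\nu$ for $t\ge\frac12$. The response distribution under $f_t$ is $P_t=(1-t)P_0+tP_1$. By (A1), $P_1\le\lambda P_0$ for a constant $\lambda$.

Put $Y_j=h^*(\tilde\Theta_j)\in[0,1]$. Let $b$ be the supremum of the absolute bias of a listed total of $h^*$, over the populations used below. Since $h^*$ is a fixed combination of $1,h_1,\dots,h_K$, it suffices to prove $b\ge c\rho$.

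*Long lists.* Suppose that $p>C_0N$, where $C_0>1$ will be chosen. Give each person $k=\lfloor p/2\rfloor$ independent fair signs $Z_{j1},\dots,Z_{jk}$, and list the two subgroups defined by each sign. Let

$$\delta^2=\frac{\ln(p/N)}{16N}\le\frac1{16}.$$

In population $*$, all abilities have distribution $f_{3/4}$. In population $l$, person $j$ has ability distribution $f_{3/4+\delta Z_{jl}}$. The likelihood ratio of the data in population $l$ relative to population $*$ is

$$L_l=\prod_j\{1+\delta Z_{jl}\,s(\mathbf X_j)\},\qquad s=\frac{P_1-P_0}{P_{3/4}},\qquad|s|\le4.$$

Fix $j$, and condition on all responses in population $*$. The variables $L_lZ_{jl}$ are independent over $l$, with mean $\delta s(\mathbf X_j)$ and second moment at most $e^{16N\delta^2}=p/N$. Hence

$$\Big|\frac1k\sum_l\mathbb E_l(Z_{jl}Y_j)-\delta\,\mathbb E_*\{Y_js(\mathbf X_j)\}\Big|\le\sqrt{\frac p{Nk}}\le\sqrt{\frac3N}.\tag{6}$$

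Let $y(\mathbf x)=N^{-1}\sum_j\mathbb E_*(Y_j\mid\mathbf X_j=\mathbf x)\ge0$, and let $y_t$ be its mean under $P_t$. By the definition of $b$, the expectation $\mathbb E_l\sum_jZ_{jl}Y_j$ is within $2b$ of $N\delta\mu$, and $\mathbb E_*\sum_jY_j$ is within $2b$ of $3N\mu/4$. Put $\eta=(2b+\sqrt{3N})/(N\delta)$. Summing (6) over $j$, and using $\delta\le1$, we obtain

$$|y_1-y_0-\mu|\le\eta,\qquad|y_{3/4}-\tfrac34\mu|\le\eta.$$

It follows that $y_0=y_{3/4}-\frac34(y_1-y_0)\le2\eta$. Hence $\mu-\eta\le y_1\le\lambda y_0\le2\lambda\eta$, which rearranges to

$$2b\ge\frac{\mu}{4(2\lambda+1)}\sqrt{N\ln(p/N)}-\sqrt{3N}.$$

For a sufficiently large constant $C_0$, this gives $b\ge c\rho$.

*Short lists.* Suppose that $p\le C_0N$. Let $k$ be the largest power of two with $k\le\min(p/2,N)$, so that $k\ge c\rho^2$. Let $Z$ take each of the values $1,\dots,k$ with probability $1/(2N)$, and the value 0 otherwise. Persons of type 0 have ability distribution $\nu$, and persons of type $i\ge1$ have $f_{t_i}$. Let $N_i$ be the number of persons of type $i$, and let $S_i\le N_i$ be the sum of their $Y_j$. The bias for this type is $b_i=\mathbb E_{\mathbf t}S_i-\mu t_i/2$.

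Draw the $t_i$ independently and uniformly from $[\frac12,1]$. Fix $i$, and let $\Lambda(t)$ be the expectation of $S_i$ when $t_i=t$, averaged over the other parameters. If $\mathbb E_0$ denotes this averaged expectation at $t_i=0$, then

$$\Lambda(t)=\mathbb E_0\Big[S_i\prod_{j:Z_j=i}\Big\{1-t+t\,\frac{P_1(\mathbf X_j)}{P_0(\mathbf X_j)}\Big\}\Big].$$

The binomial count $N_i$ satisfies $\mathbb Ew^{N_i}\le e^{w/2}$ for $w\ge1$. The polynomial $\Lambda$ is therefore bounded by a constant on the complex disc $|t|<2$. By the Cauchy–Schwarz inequality,

$$\Lambda(1)^2\le\mathbb E_0(S_i)\,\mathbb E_0(N_i\lambda^{2N_i})\le C\Lambda(0).\tag{7}$$

These bounds hold uniformly in $N$, $k$, $i$ and the rule. They imply that $\int_{1/2}^1\{\Lambda(t)-\mu t/2\}^2\mathrm dt$ is bounded below by a positive constant. Otherwise, by Montel's theorem and the identity theorem, some sequence of such polynomials would converge to $\mu t/2$ throughout the disc. That limit violates (7).

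Jensen's inequality now gives $\mathbb Eb_i^2\ge c$ for each $i$, so $\sum_ib_i^2\ge ck$ for some $\mathbf t$. Let $(H_{li})$ be a $k\times k$ Hadamard matrix, and list the $2k$ subgroups $\{0\}\cup\{i:H_{li}=1\}$ and $\{0\}\cup\{i:H_{li}=-1\}$. The two biases in pair $l$ differ by $\sum_iH_{li}b_i$. By orthogonality,

$$4b^2\ge\frac1k\sum_l\Big(\sum_iH_{li}b_i\Big)^2=\sum_ib_i^2\ge ck.\qquad\square$$

The proof uses only $0\le Y_j\le1$, so it also applies to averages over any number of files. Theorems 2 and 4 together give the answer to our question.

**Theorem 5.** (Capacity Theorem) *Assume (A1) and (A3), and let $2\le p\le2^N$. Then*

$$c\rho\le\sup_{\text{covariate distributions, lists}}\ \ \inf_{\text{rules}}\ \ \sup_{f\text{ satisfying (A2)}}\operatorname{Bias}\le C\rho,$$

*where the lists have length $p$. In particular, this minimax bias is $o(\sqrt N)$ if and only if $p=o(N)$, and it is $O(\sqrt N)$ if and only if $p=O(N)$.*

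*Proof.* The upper bound follows from Theorem 2 and $\operatorname{Bias}\le\mathbb ED$. The lower bound is Theorem 4, with subgroups repeated if necessary. The last statements follow from the formula for $\rho$. □

## 5. Implications

Informally, a file can serve every listed subgroup that has many more members than the list has entries. We consider three questions that this raises.

### 5.1. What about functions that are not estimable?

For a bounded measurable function $u$ of ability, let $d(u)=\min_{h\in\mathcal H}\sup_\theta|u(\theta)-h(\theta)|$. Suppose that (A1) and (A2) hold, and that $S$ is a listed subgroup with $N\,P(Z\in S)/p\to\infty$. Theorem 2, applied to the best approximation $h$, shows that the mean of $u(\tilde\Theta_j)$ over $S$ has error at most

$$2d(u)+O_P(N_S^{-1/2}).$$

The first term reflects the test itself. By the duality for best approximation, there are two ability distributions that give the same response distribution but whose means of $u$ differ by arbitrarily close to $2d(u)$. Mix each with $\nu$, using weights $1-\varepsilon$ and $\varepsilon$. Every estimator then has worst-case mean absolute error at least $(1-\varepsilon)d(u)$, even with unlimited raw data. Nearly unbiased scores for individual functions are studied, in panel models, by Beyhum, Dhaene, Pakel, and Weidner (2026).

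### 5.2. Can a structured list be longer?

Theorem 4 concerns the worst list, and many natural lists are easier. Let $\gamma$ be the smallest number such that $\mathbf A=\mathbf B\mathbf C$, where the rows of $\mathbf B$ have length at most $\gamma$ and the columns of $\mathbf C$ have length at most 1. This is the factorization norm used in discrepancy theory (Matoušek, Nikolov, & Talwar, 2020).

**Theorem 6.** *Assume (A1) and (A2). If the signs in Lemma 4 are chosen to minimize the error at each halving, then calibrated PVs also satisfy*

$$\mathbb E(D^2\mid Z_1,\dots,Z_N)\le C\{1+\gamma^2\ln(2N)\ln(2p)\}.$$

*Proof.* It suffices to obtain this bound in place of $C\rho^2$ in Theorem 1, for constant $\delta$, and for the squared error in Lemma 4.

For Theorem 1, put $\lambda=2\ln(2N)/\delta^2$ and $\mathbf R=(\mathbf C\mathbf C^{\top}+\lambda\mathbf I)^{-1}\mathbf C$. The operator norm of $\mathbf R$ is at most $1/(2\sqrt\lambda)$. With $\mathbf r=\mathbf C^{\top}\mathbf R\boldsymbol\xi$, we have $\mathbf A(\boldsymbol\xi-\mathbf r)=\lambda\mathbf B\mathbf R\boldsymbol\xi$. Hoeffding's inequality gives

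$$P(\|\mathbf r\|_\infty>\delta)\le2Ne^{-2\lambda\delta^2}\le N^{-3},\qquad\mathbb E\|\lambda\mathbf B\mathbf R\boldsymbol\xi\|_\infty^2\le C\gamma^2\lambda\ln(2p).$$

On the exceptional event, we use $\omega(\boldsymbol\xi)\le N$.

In Lemma 4, taking tensor products shows that the matrix $(A_{lj}w_{jk})$ has factorization norm at most $\gamma\sqrt K\,V2^{-i}$. Banaszczyk's theorem (see the Appendix) then replaces Spencer's. □

*Example 2.* If the list consists of the cells of $t$ tables, each person belongs to $t$ cells and $\gamma\le\sqrt t$. The number of cells enters only through a logarithm. If the list consists of all $N$ groups obtained by cutting one continuous covariate, a decomposition into dyadic intervals gives $\gamma\le C\ln(2N)$.

### 5.3. What if we include every covariate?

Marsman et al. (2016, Section 5.3) support including as many covariates as possible, and suggest that a flexible prior can have the same effect. Theorem 4 shows where both strategies stop working for a fixed test. In its construction for long lists, all populations have the same marginal ability distribution $f_{3/4}$, and at most one covariate has any effect. An agency may know both facts, and may use all the covariates in any way it likes. When $p/N\to\infty$, its worst-case bias still exceeds $\sqrt N$ by an unbounded factor.

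An analyst with the raw responses faces no such bias, since $\sum_ja_l(Z_j)\mathbf U(\mathbf X_j)$ is unbiased for every list. The loss comes from requiring all answers to be read from one file of ability values.

## 6. Discussion

The consistency theorem of Marsman et al. (2016) lets a long test overrule a wrong prior. For estimable functions and listed subgroups, we have shown that a large sample can do the same with a fixed test. This requires fitting the conditioning model by calibration and coordinating the posterior draws. Under (A1)–(A3), an arbitrary list can be served with bias $o(\sqrt N)$ as long as its length is $o(N)$, and no release rule extends this range.

The results have several limitations. We assumed a known IRT model and simple random sampling. Subgroups that are not on the list receive no guarantee, and Theorem 3 requires the number of imputations to grow. Finally, we determined orders of magnitude only. The constants depend on $K$ and on the smallest eigenvalue of $\boldsymbol\Sigma$, and they may be very large if all of $\mathcal H$ is calibrated for a long test. The proof of Theorem 2 applies unchanged to any smaller, linearly independent set of estimable functions, which would be the natural choice in practice. We have not evaluated the method numerically.

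## Appendix: Results Used from the Literature

**Borell's inequality** (Borell, 1974). If $\mathbf G$ is a centered normal vector and $\Omega$ is a symmetric convex set with $P(\mathbf G\in\Omega)\ge\frac23$, then $P(\mathbf G\notin u\Omega)\le2^{-u/2}$ for all $u\ge1$.

**Spencer's theorem** (Spencer, 1985; see also Lovász et al., 1986). For every $q\times N$ matrix $\mathbf B$ with entries in $[-1,1]$, there is a $\boldsymbol\chi\in\{-1,1\}^N$ with $\|\mathbf B\boldsymbol\chi\|_\infty\le C\rho(N,q)$, where $C$ is absolute. For an algorithmic proof, see Lovett and Meka (2015).

**Banaszczyk's theorem** (Banaszczyk, 1998; in this form, Matoušek et al., 2020). For every $q\times N$ matrix $\mathbf B$ with factorization norm $\gamma$, there is a $\boldsymbol\chi\in\{-1,1\}^N$ with $\|\mathbf B\boldsymbol\chi\|_\infty\le C\gamma\sqrt{\ln(2q)}$, where $C$ is absolute.

## References

Banaszczyk, W. (1998). Balancing vectors and Gaussian measures of n-dimensional convex bodies. *Random Structures & Algorithms*, *12*, 351–360.

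Bansal, N., Laddha, A., & Vempala, S. (2022). A unified approach to discrepancy minimization. In *Proceedings of APPROX/RANDOM 2022*.

Beaumont, J.-F. (2005). Calibrated imputation in surveys under a quasi-model-assisted approach. *Journal of the Royal Statistical Society, Series B*, *67*, 445–458.

Beyhum, J., Dhaene, G., Pakel, C., & Weidner, M. (2026). *Approximate operator inversion for average effects in nonlinear panel models*. arXiv:2605.05037.

Borell, C. (1974). Convex measures on locally convex spaces. *Arkiv för Matematik*, *12*, 239–252.

Chauvet, G., Deville, J.-C., & Haziza, D. (2011). On balanced random imputation in surveys. *Biometrika*, *98*, 459–471.

Dudík, M., Phillips, S., & Schapire, R. (2007). Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. *Journal of Machine Learning Research*, *8*, 1217–1260.

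Hébert-Johnson, Ú., Kim, M., Reingold, O., & Rothblum, G. (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. In *Proceedings of the 35th International Conference on Machine Learning*.

Jewsbury, P., Jia, Y., & Gonzalez, E. (2024). Considerations for the use of plausible values in large-scale assessments. *Large-scale Assessments in Education*, *12*, Article 24.

Lovász, L., Spencer, J., & Vesztergombi, K. (1986). Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, *7*, 151–160.

Lovett, S., & Meka, R. (2015). Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing*, *44*, 1573–1582.

Marsman, M., Maris, G., Bechger, T., & Glas, C. (2016). What can we learn from plausible values? *Psychometrika*, *81*, 274–289.

Matoušek, J., Nikolov, A., & Talwar, K. (2020). Factorization norms and hereditary discrepancy. *International Mathematics Research Notices*, *2020*, 751–780.

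Meng, X.-L. (1994). Multiple-imputation inferences with uncongenial sources of input. *Statistical Science*, *9*, 538–558.

Mislevy, R. (1991). Randomization-based inference about latent variables from complex samples. *Psychometrika*, *56*, 177–196.

Nikolov, A., Talwar, K., & Zhang, L. (2013). The geometry of differential privacy: The sparse and approximate cases. In *Proceedings of the 45th ACM Symposium on Theory of Computing*.

Pesenti, L., & Vladu, A. (2023). Discrepancy minimization via regularization. In *Proceedings of the 2023 ACM-SIAM Symposium on Discrete Algorithms*.

Rubin, D. (1987). *Multiple imputation for nonresponse in surveys*. New York: Wiley.

Schofield, L., Junker, B., Taylor, L., & Black, D. (2015). Predictive inference using latent variables with covariates. *Psychometrika*, *80*, 727–747.

Spencer, J. (1985). Six standard deviations suffice. *Transactions of the American Mathematical Society*, *289*, 679–706.
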